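# A Penalty-Free Convergence Proof for Multipath Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kar, Sarkar and Tassiulas proved that their end-to-end multipath rate control iteration approaches the set of utility-maximizing rates. Their theorem assumes concave increasing utilities with slope at most $A$, a congestion weight $\kappa>A$, and step-sizes that tend to zero and have infinite sum. We give a short proof of this theorem under the same hypotheses. The known proof passes to a penalized problem and shows that the penalty is exact. We observe instead that $\kappa>A$ forces every congested link to drain. One elementary fact about real sequences, applied first to the link loads and then to the distance from the optimal set, completes the argument. The same estimate shows that, with a constant step-size, the rates stay after finitely many steps in a neighborhood of the optimal set. For fixed $\kappa>A$, the radius of this neighborhood tends to zero with the step-size.

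**Keywords**

Rate Control, Multipath Routing, Utility Maximization, Convergence Analysis.

## I. INTRODUCTION

Sessions that share a network must keep their combined traffic within the link capacities. Kelly [2] proposed choosing, among all such allocations, one that maximizes the sum of the session utilities. When a session can use several paths, this objective need not be strictly concave in the path rates, and there may be many optimal allocations.

Kar, Sarkar and Tassiulas [1] gave a simple end-to-end algorithm for the multipath problem. The rate on a path goes up with the marginal utility of its session, and goes down with the number of congested links that it crosses. Their main result, Theorem 1 of [1], is that the distance from the rate vector to the optimal set tends to zero. It requires bounded marginal utilities, a congestion weight above that bound, and vanishing, non-summable step-sizes.

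The proof in [1] is indirect. It moves the capacity constraints into a non-differentiable penalty, proves that this leaves the set of maximizers unchanged, and analyzes the algorithm as a subgradient method for the new problem. The last stage can be shortened by later treatments of subgradient methods, but these still need the first two stages.

In this paper, we remove the penalized problem from the argument. Under the hypotheses above, a single congested link outweighs the marginal utility on every path that crosses it. All these paths therefore slow down together, and the load on the link falls, whatever happens elsewhere. The rates thus become nearly feasible for a reason that has nothing to do with optimality. From then on, only the sign of the congestion term matters. The resulting proof has the full strength of the original and uses no result from optimization theory.

Section II describes the problem and the iteration, and states the theorems. Section III compares our argument with earlier ones, and Section IV concludes. The complete proof of the main theorem is in Appendix I. Appendix II deduces the constant step-size result.

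## II. MULTIPATH RATE CONTROL WITH CONGESTION INDICATORS

### A. Problem Formulation

We use the model of [1]. There are finitely many links $l\in L$, with capacities $0<c_l<\infty$, and finitely many sessions $j\in J$. Session $j$ owns a finite set of paths $P_j$, and $P$ is the disjoint union of these sets. Path $p$ consists of a nonempty set of links $\tilde L_p$, and $\tilde P_l$ is the set of paths that cross $l$. The utility $U_j:[0,\infty)\to\mathbb R$ is concave, continuous and increasing. (In [1] it is also bounded, which we do not need.)

For a vector of path rates $y=(y_p,\,p\in P)\ge 0$, write the total utility and the load on link $l$ as

$$U(y)=\sum_{j\in J}U_j\Big(\sum_{p\in P_j}y_p\Big),\qquad f_l(y)=\sum_{p\in\tilde P_l}y_p .$$

The problem is

$$\mathbf P:\qquad \text{maximize } U(y)\quad\text{subject to}\quad y\ge0,\quad f_l(y)\le c_l\ \ \forall l\in L .$$

The feasible set is compact and contains $0$. Hence the optimal value $U^*$ is attained, and the optimal set $Y^*$ is compact. We write $\rho(y,Y^*)$ for the Euclidean distance from $y$ to $Y^*$.

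### B. The Iterative Algorithm

Start from any $y^{(1)}\ge0$. At step $n$, the congestion indicator $e_l^{(n)}$ is $1$ if $f_l(y^{(n)})>c_l$, and $0$ otherwise. Session $j$, whose current rate is $s=\sum_{p\in P_j}y_p^{(n)}$, takes a slope $u_j^{(n)}$ of its utility at $s$. By this we mean any number such that

$$U_j(t)-U_j(s)\le u_j^{(n)}\,(t-s)\qquad\forall t\ge0. \tag{1}$$

This covers both the derivative and, for non-differentiable utilities, any subgradient. Taking $t=s+1$ shows that $u_j^{(n)}\ge0$.

*Assumption 1: (Bounded slope)* The slopes satisfy $u_j^{(n)}\le A<\infty$ for all $j$ and $n$.

Given a weight $\kappa>0$ and step-sizes $\lambda_n>0$, the rate on each path $p\in P_j$ is updated by

$$y_p^{(n+1)}=\big[\,y_p^{(n)}+\lambda_n v_p^{(n)}\big]_+,\qquad v_p^{(n)}=u_j^{(n)}-\kappa\sum_{l\in\tilde L_p}e_l^{(n)}, \tag{2}$$

where $[t]_+=\max\{0,t\}$. This is the iteration (3)-(4) of [1].

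### C. Convergence Analysis

The first result is the main theorem of [1].

**Theorem 1:** *Let Assumption 1 hold, let $\kappa>A$, and suppose that $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Then the iterates (2) satisfy*

$$\lim_{n\to\infty}\rho(y^{(n)},Y^*)=0 .$$

Appendix I proves this through an estimate that also applies to constant step-sizes. We therefore obtain Theorem 2 of [1] as well, with the added conclusion that the limiting neighborhood is reached in finite time.

**Theorem 2:** *Let Assumption 1 hold and fix $\kappa>A$. There is a function $r(\lambda)$, determined by $\mathbf P$ and $\kappa$, with $r(\lambda)\to0$ as $\lambda\to0^+$ and with the following property. If $\lambda_n=\lambda>0$ for all $n$, then the iterates (2) satisfy*

$$\rho(y^{(n)},Y^*)\le r(\lambda)\qquad\text{for all sufficiently large } n .$$

As in Appendix III of [1], the radius depends on $\kappa$. Appendix II shows that this cannot be avoided.

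### D. Discussion

The proof never needs the direction $v^{(n)}$ to be a subgradient of one fixed function. For example, link $l$ may use its own weight $\kappa_l^{(n)}$ at step $n$, chosen arbitrarily from a fixed interval $[\kappa,\bar\kappa]$ with $\kappa>A$. Both theorems then remain true, with $r$ depending on $\bar\kappa$. In Appendix I, one only has to set $B=\bar\kappa|L||P|$ and put these weights in the last sum of (6).

## III. RELATED WORK

The closest work is [1] itself. Its proof introduces the penalized utility

$$\tilde U(y)=U(y)-\kappa\sum_{l\in L}\,[f_l(y)-c_l]_+ .$$

Subgradient calculus identifies (2) as an ascent method for $\tilde U$, and an optimality condition is used to show that $\tilde U$ has the same maximizers as $\mathbf P$. A theorem of Rockafellar [3] then confines the near-optimal level sets of $\tilde U$. Finally, the iterates are followed along a subsequence of visits to such a set, with three cases for the position of a step relative to these visits.

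The last stage is the classical analysis of subgradient methods, due to Poljak [4] and Shor [5]. Nedić and Bertsekas [6] give a concise form of it for bounded optimal sets, and Dwork et al. [7] have recently refined it for constant step-sizes. The shortest earlier route to Theorem 1 that we know combines the exact penalty lemma with this concise form.

These works split the steps into two kinds: either the iterate is nearly optimal, or its distance from the optimal set decreases. We use this dichotomy in Lemma 5, and it is not ours. The simplification lies in what must be done before it can be used. The penalty route has to construct $\tilde U$, compute its subgradients, show that its maximum is attained and that every maximizer is feasible, and bound its level sets. We replace all of this by inequality (4), which is read directly from the update rule. Its consequence follows from the same scalar lemma that finishes the distance argument, so it requires no further tool.

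Treating progress toward feasibility separately from progress toward optimality is also an established idea. It appears in Poljak's method for constrained problems [4], and in the frameworks of Helou Neto and De Pierro [8] and of Wang and Bertsekas [9]. The single-path algorithm of Kar, Sarkar and Tassiulas [10] uses the same feedback as (2), and we claim no priority over it for this separation. Our use of the slope bound resembles the deterministic backlog bounds of queue-based flow control [11], where a source stops sending once its congestion signal exceeds its largest weighted marginal utility. We are not aware of an earlier proof of Theorem 1 in which link-by-link draining takes the place of the exact penalty.

## IV. DISCUSSION AND CONCLUSION

Convergence of the end-to-end iteration rests on two facts. Since $\kappa>A$, a congested link drains. Since optimal rates are feasible, the congestion term never points away from them. Each fact gives a one-step inequality of the same form, and a single induction handles both.

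Our results concern the synchronous iteration (2), as do Theorems 1 and 2 of [1]. We do not treat the hop-by-hop algorithm of that paper. There, the flow-balance terms can increase a rate on a congested link, so Lemma 4 does not carry over as it stands.

## REFERENCES

[1] K. Kar, S. Sarkar, L. Tassiulas, "Optimization Based Rate Control for Multipath Sessions", CSHCN TR 2001-2 (ISR TR 2001-1), University of Maryland, 2001.

[2] F. P. Kelly, "Charging and Rate Control for Elastic Traffic", *European Transactions on Telecommunications*, vol. 8, no. 1, 1997, pp. 33-37.

[3] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[4] B. T. Poljak, "A General Method of Solving Extremum Problems", *Soviet Math Doklady*, vol. 8, no. 3, 1967, pp. 593-597.

[5] N. Z. Shor, *Minimization Methods for Non-differentiable Functions*, Springer-Verlag, 1985.

[6] A. Nedić, D. P. Bertsekas, "Incremental Subgradient Methods for Nondifferentiable Optimization", *SIAM Journal on Optimization*, vol. 12, no. 1, 2001, pp. 109-138.

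[7] N. Dwork, C. Tsao, J. Balbás, C. Coleman, J. M. Pauly, "Bounds on the Distance of Subgradient Trajectories to the Optimal Set", arXiv:2611.31773, 2026.

[8] E. S. Helou Neto, Á. R. De Pierro, "Incremental Subgradients for Constrained Convex Optimization: A Unified Framework and New Methods", *SIAM Journal on Optimization*, vol. 20, no. 3, 2009, pp. 1547-1572.

[9] M. Wang, D. P. Bertsekas, "Stochastic First-Order Methods with Random Constraint Projection", *SIAM Journal on Optimization*, vol. 26, no. 1, 2016, pp. 681-717.

[10] K. Kar, S. Sarkar, L. Tassiulas, "A Simple Rate Control Algorithm for Maximizing Total User Utility", *Proceedings of Infocom 2001*, April 2001.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

## APPENDIX I: PROOF OF THEOREM 1

Throughout, Assumption 1 holds, $\kappa>A$, and $\sum_n\lambda_n=\infty$. "Eventually" means "for all sufficiently large $n$".

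Let $B=\kappa|L||P|$. Since $0\le u_j^{(n)}<\kappa$, we have $|v_p^{(n)}|\le\kappa|L|$. Therefore

$$\|v^{(n)}\|\le B,\qquad \sum_{p\in P}\big|y_p^{(n+1)}-y_p^{(n)}\big|\le B\lambda_n. \tag{3}$$

In particular, step $n$ changes each load, and the distance $d_n=\rho(y^{(n)},Y^*)$, by at most $B\lambda_n$.

**Lemma 3:** *Let $\gamma>0$. If a real sequence satisfies $a_{n+1}\le\max\{b,\ a_n-\gamma\lambda_n\}$ for all $n\ge N$, then $a_n\le b$ eventually.*

*Proof:* By induction, $a_n\le\max\{b,\ a_N-\gamma\sum_{m=N}^{n-1}\lambda_m\}$ for $n\ge N$. The second entry tends to $-\infty$. $\square$

We apply this first to the loads.

**Lemma 4:** *If $\lambda_n\le\lambda$ eventually, then $f_l(y^{(n)})\le c_l+B\lambda$ eventually, for every link $l$.*

*Proof:* Consider a step with $\lambda_n\le\lambda$. If $l$ is uncongested, its next load is at most $c_l+B\lambda$, by (3).

If $l$ is congested, then $v_p^{(n)}\le A-\kappa<0$ on every path $p$ that crosses $l$. Each of these paths either has new rate zero or loses at least $(\kappa-A)\lambda_n$. So the load on $l$ either becomes zero or falls by at least $(\kappa-A)\lambda_n$. In all cases,

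$$f_l(y^{(n+1)})\le\max\big\{c_l+B\lambda,\ \ f_l(y^{(n)})-(\kappa-A)\lambda_n\big\}, \tag{4}$$

and Lemma 3 applies. $\square$

We now turn to the distance. For $\lambda>0$, define

$$S_\lambda=\big\{y\ge0:\ U(y)\ge U^*-B^2\lambda,\ \ f_l(y)\le c_l+B\lambda\ \ \forall l\in L\big\},\qquad r(\lambda)=B\lambda+\max_{y\in S_\lambda}\rho(y,Y^*). \tag{5}$$

The set $S_\lambda$ contains $Y^*$. It is compact, because $U$ is continuous and every path crosses a link.

**Lemma 5:** *If $\lambda_n\le\lambda$ eventually, then $d_n\le r(\lambda)$ eventually.*

*Proof:* Take $n$ so large that $\lambda_n\le\lambda$ and the bounds of Lemma 4 hold on all links. Write $y=y^{(n)}$ and $v=v^{(n)}$. If $U(y)\ge U^*-B^2\lambda$, then $y\in S_\lambda$, and so $d_{n+1}\le d_n+B\lambda\le r(\lambda)$.

Otherwise, let $z$ be a point of $Y^*$ nearest to $y$. By (2), the inner product of $v$ with $z-y$ is

$$(v,\,z-y)=\sum_{j\in J}u_j^{(n)}\sum_{p\in P_j}(z_p-y_p)\ +\ \sum_{l\in L}\kappa\, e_l^{(n)}\big(f_l(y)-f_l(z)\big). \tag{6}$$

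By (1), the first sum is at least $U^*-U(y)>B^2\lambda$. The last sum is non-negative, because $f_l(y)>c_l\ge f_l(z)$ on congested links. Since $z\ge0$, taking positive parts cannot increase the distance to $z$. Hence

$$d_{n+1}^2\le\|y+\lambda_nv-z\|^2\le d_n^2-2B^2\lambda\lambda_n+B^2\lambda_n^2\le d_n^2-B^2\lambda\lambda_n .$$

In both cases $d_{n+1}^2\le\max\{r(\lambda)^2,\ d_n^2-B^2\lambda\lambda_n\}$, and Lemma 3 applies. $\square$

**Proof of Theorem 1:** As $\lambda$ decreases to $0$, the compact sets $S_\lambda$ decrease to $Y^*$. For any $\delta>0$, the nested compact sets $\{y\in S_\lambda:\rho(y,Y^*)\ge\delta\}$ thus have empty intersection, so they are empty for small $\lambda$. Hence $r(\lambda)\to0$. Since $\lambda_n\to0$, Lemma 5 gives $\limsup_n d_n\le r(\lambda)$ for every $\lambda>0$. Therefore $d_n\to0$. $\square$

## APPENDIX II: PROOF OF THEOREM 2

Define $r(\lambda)$ by (5) and apply Lemma 5 with $\lambda_n=\lambda$. The limit $r(\lambda)\to0$ was established in the proof of Theorem 1, by an argument that does not involve the step-sizes. $\square$

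To see that the radius must depend on $\kappa$, take one session, one path and one link of capacity $1$, with utility $1-e^{-t}$ and initial rate $0$. Here $A=1$ and $Y^*=\{1\}$. Fix $\lambda>0$ and let $\kappa\ge2+1/\lambda$. While the link is uncongested, the rate grows by between $\lambda/e$ and $\lambda$ per step, so it reaches the interval $(1,1+\lambda]$. The next step returns it to $0$. Thus $d_n=1$ infinitely often, and no radius smaller than $1$ works for all $\kappa>A$ at once.
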